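# A Short Proof of the Exact Finite Smoothing Principle for Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The exact leave-one-out algorithm of Wang and Zou (2022) rests on a finite smoothing principle: finitely many smoothed problems with equality constraints yield the exact kernel support vector machine (SVM). We derive the principle from one elementary inequality, which bounds the excess objective of an iterate by a multiple of the number of constraints it adds. The principle was printed with the threshold $\min\{\delta_0,4\eta\}$ for the smoothing parameter, and we show that it is false in that form. It holds with $\delta_0$ replaced by $3\delta_0/4$, but not by $4\delta_0/5$. It holds on the whole printed range if constraints are added one at a time.

**KEYWORDS**
Cross validation; Duality gap; Finite smoothing; Support vector machines

## 1. Introduction

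The kernel SVM (Cortes and Vapnik 1995) is a standard classifier whose primal objective is convex but not differentiable. Let $K$ be a positive definite $n\times n$ kernel matrix with columns $K_i$, let $y_1,\dots,y_n$ be the labels, and let $\lambda>0$. The SVM coefficient vector $\alpha^{\rm SVM}$ is the unique minimizer of

$$Q(\alpha)=\frac1n\sum_{i=1}^n r_i(\alpha)_+ +\lambda\alpha^\top K\alpha,\qquad r_i(\alpha)=1-y_iK_i^\top\alpha, \tag{1}$$

where $t_+=\max(t,0)$. We call $r_i$ the $i$th residual. We allow $y_i\in\{-1,0,1\}$, since zero labels arise in cross-validation.

In this article, we study the result that makes the "magicsvm" algorithm of Wang and Zou (2022) exact, and we begin by recalling their construction. For $\delta>0$, let

$$L_\delta(u)=\begin{cases}0&u\ge1+\delta,\\ (1+\delta-u)^2/(4\delta)&|1-u|<\delta,\\ 1-u&u\le1-\delta,\end{cases}\qquad Q_\delta(\alpha)=\frac1n\sum_{i=1}^nL_\delta(y_iK_i^\top\alpha)+\lambda\alpha^\top K\alpha .$$

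For an index set $S$, let $V_S=\{\alpha:r_i(\alpha)=0\text{ for all }i\in S\}$. When this affine space is nonempty, define

$$\alpha_S=\operatorname{argmin}_{\alpha\in V_S}Q_\delta(\alpha),\qquad B(S)=\{i:|r_i(\alpha_S)|<\delta\}.$$

The minimizer exists and is unique by strong convexity, and clearly $S\subseteq B(S)$. The iteration of Wang and Zou is

$$\tilde E_{-1}=\emptyset,\qquad \tilde\alpha_k=\alpha_{\tilde E_{k-1}},\qquad \tilde E_k=B(\tilde E_{k-1}),\qquad k=0,1,\dots. \tag{2}$$

Its analysis involves the set $E_0=\{i:r_i(\alpha^{\rm SVM})=0\}$ and the constants

$$\delta_0=\min_{i\notin E_0}|r_i(\alpha^{\rm SVM})|,\qquad \eta=\inf\left\{Q(\alpha)-Q(\alpha^{\rm SVM}):\|K(\alpha-\alpha^{\rm SVM})\|_\infty\ge\delta_0/2\right\}.$$

Here $\eta>0$ because $Q$ is strongly convex. If $E_0$ contains every index, we set $\delta_0=\eta=\infty$. The *exact finite smoothing principle* (Wang and Zou 2022, Lemmas 3 and 4) asserts that if

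$$0<\delta<\min\{\delta_0,4\eta\}, \tag{3}$$

then after finitely many steps $\tilde E_k$ stabilizes at a subset of $E_0$ and $\tilde\alpha_k=\alpha^{\rm SVM}$.

Exact recovery from a smoothed loss goes back at least to Madsen and Nielsen (1993) for $\ell_1$ regression; see also Madsen, Nielsen, and Pınar (1998) and Chen (2007). The approach of Wang and Zou was carried to high-dimensional models by Tang, Zhang, and Wang (2024) and is used in the library of Zhang et al. (2026). The treatment closest to ours is that of Tang, Gu, and Wang (2026) for kernel quantile regression, where the threshold is $\min\{\delta_0/2,4\eta\}$ in our notation. They give three separate results: exactness when $E_0$ is known, the inclusions $S\subseteq B(S)\subseteq E_0$, and exactness at a fixed point of $B$.

The error bound behind these thresholds is $0\le Q_\delta-Q\le\delta/4$. It does not improve when the iteration stops, so exactness has to come from a further argument. We replace it with a bound that vanishes when the iteration stops. A single inequality then gives both the inclusions and exactness, with no Lagrange multipliers, subdifferentials, Karush–Kuhn–Tucker conditions, or limits. It also improves $4\eta$ to $8\eta$. We do not prove the principle under (3) as printed, because that statement is false.

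In Section 2, we state the inequality. In Section 3, we deduce the principle, recover as much of the range (3) as we can, and treat leave-one-out analysis. Section 4 gives the counterexample. Proofs are in the appendix, where Sections A.1 and A.2 make up the entire proof of the principle.

## 2. The Gap Lemma

*Lemma 1.* For every $\delta>0$ and every $S\subseteq E_0$,

$$Q(\alpha_S)-Q(\alpha^{\rm SVM})\le\frac{\delta}{8n}\,|B(S)\setminus S|. \tag{4}$$

The right side of (4) never exceeds $\delta/8$, which keeps the iterates near the SVM solution. It is zero when no index is added, which makes the last iterate exact. In particular, for any $\delta$, if (2) stabilizes inside $E_0$ then it returns $\alpha^{\rm SVM}$. The case $S=\emptyset$ gives Proposition 1 of Wang and Zou (2022), with $\delta/8$ in place of $\delta/4$.

To prove Lemma 1, we replace each hinge by the line through its kink whose slope is that of the smoothed loss at $\alpha_S$. This device is a form of weak duality and is not new. The formula $t_+=\max_{0\le\theta\le1}\theta t$ underlies the smoothing method of Nesterov (2005), and the standard gap bound for barrier methods arises in a similar way (Boyd and Vandenberghe 2004, sec. 11.2). Our contribution is to apply it on $V_S$, where the constrained indices add nothing to the gap.

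## 3. Exact Finite Smoothing

### 3.1. The Principle

*Theorem 1.* Suppose that $0<\delta\le\delta_0/2$ and $\delta<8\eta$. Then the sets in (2) satisfy $\tilde E_{k-1}\subseteq\tilde E_k\subseteq E_0$ for all $k\ge0$, and there is a $k^\star\le|E_0|$ such that

$$\tilde E_{k-1}=\tilde E_k=E_0\quad\text{and}\quad\tilde\alpha_k=\alpha^{\rm SVM}\qquad\text{for all }k\ge k^\star .$$

The idea of confining an increasing sequence of sets to $E_0$ by means of $\eta$ is taken from Wang and Zou (2022) and Tang, Gu, and Wang (2026). The range of $\delta$ in Theorem 1 contains the range $\delta<\min\{\delta_0/2,4\eta\}$ used in the latter article.

### 3.2. Larger Smoothing Parameters

Theorem 1 covers the range (3) except for values of $\delta$ between $\delta_0/2$ and $\delta_0$. The next result, which is not needed for Theorem 1, deals with those values.

*Proposition 1.*

(a) The conclusions of Theorem 1 also hold if $0<\delta\le3\delta_0/4$ and $\delta<4\eta$.

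(b) Suppose that $0<\delta\le\delta_0$ and $\delta<8\eta$. Start from $S=\emptyset$ and, while $B(S)\ne S$, add to $S$ one index $i\notin S$ for which $|r_i(\alpha_S)|$ is smallest. This procedure stops after at most $|E_0|$ additions, with $S\subseteq E_0$ and $\alpha_S=\alpha^{\rm SVM}$.

Section 4 shows that $3/4$ cannot be raised to $4/5$ in part (a). Part (b) covers the whole range (3), with the same smoothed subproblems and the same stopping rule as (2).

### 3.3. Leave-One-Out Analysis

Let $v$ be a set of $m$ held-out indices, and obtain $\tilde y$ from $y$ by setting the labels in $v$ to zero. For any loss $L$ and any function $f$,

$$\sum_{j=1}^nL(\tilde y_jf(x_j))=\sum_{j\notin v}L(y_jf(x_j))+mL(0).$$

The last term does not depend on $f$, so zeroing labels and deleting observations give the same penalized minimizer. This proves the leave-one-out and leave-$m$-out lemmas (Wang and Zou 2022, Lemmas 1 and 2). The argument is theirs, except that they appeal to $L(0)=0$, which is unnecessary and fails for the hinge loss.

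The SVM with labels $\tilde y$ has the form (1) with the same matrix $K$; normalizing by $n-m$ instead of $n$ only rescales $\lambda$. Theorem 1 therefore applies to each fold, with its own $\delta_0$ and $\eta$. Since there are finitely many folds, every sufficiently small $\delta$ makes all the fits exact.

## 4. A Numerical Counterexample

Consider the problem with

$$n=12,\quad y=(1,\dots,1,-1)^\top,\quad K=0.0999\,\mathbf 1\mathbf 1^\top+0.001\,I,\quad\lambda=1/24,\quad\delta=1.595. \tag{5}$$

The matrix $K$ is positive definite, and it is a multiple of a Gaussian kernel matrix of twelve equidistant points. Scaling $K$ and $\lambda$ by a common factor leaves all fitted values unchanged, so the example also occurs with the Gaussian kernel.

*Proposition 2.* In problem (5), $\delta<\min\{4\delta_0/5,4\eta\}$ and $E_0=\{1,\dots,11\}$. Nevertheless, $\tilde E_k=\{1,\dots,12\}$ and $\tilde\alpha_k=K^{-1}y\ne\alpha^{\rm SVM}$ for all $k\ge1$.

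Thus Lemmas 3 and 4 of Wang and Zou (2022) both fail under the printed threshold. Smoothing moves the twelfth residual from $1.998$ to about $1.590$, just below $\delta$. Iteration (2) then constrains it to be zero and never releases it.

## 5. Discussions

In this article, we have reduced the exact finite smoothing principle to inequality (4). The correction to the threshold leaves the strategy of "magicsvm" intact, since that algorithm decreases $\delta$ until an optimality check is passed. The proof of Lemma 1 also applies to the smoothed check loss of Tang, Gu, and Wang (2026), because the check loss and its smoothing are obtained from $t_+$ and $L_\delta(1-t)$ by adding the same linear function. Our comparison with earlier treatments is based on their main texts, as we did not have access to their supplementary proofs.

The largest $c$ for which $\min\{c\delta_0,4\eta\}$ is always a valid threshold for (2) satisfies $3/4\le c<4/5$. We have not determined its exact value.

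## Appendix: Technical Proofs

### A.1. Proof of Lemma 1

Since $S\subseteq E_0$, we have $\alpha^{\rm SVM}\in V_S$. Put $t_i=r_i(\alpha_S)$ and $\theta_i=-L_\delta'(1-t_i)$, so that $\theta_i$ is $\frac12+\frac{t_i}{2\delta}$ truncated to $[0,1]$. Define

$$M(\alpha)=\frac1n\sum_{i=1}^n\theta_i\,r_i(\alpha)+\lambda\alpha^\top K\alpha .$$

Then $M\le Q$, because $0\le\theta_i\le1$. The convex function $M$ has the same gradient as $Q_\delta$ at $\alpha_S$, so $\alpha_S$ also minimizes $M$ over $V_S$. Hence $M(\alpha_S)\le M(\alpha^{\rm SVM})\le Q(\alpha^{\rm SVM})$, and

$$Q(\alpha_S)-Q(\alpha^{\rm SVM})\le Q(\alpha_S)-M(\alpha_S)=\frac1n\sum_{i=1}^n\big[(t_i)_+-\theta_it_i\big]=\frac1n\sum_{i=1}^n\frac{|t_i|\,(\delta-|t_i|)_+}{2\delta}. \tag{A.1}$$

Each term of the last sum is at most $\delta/8$. It is nonzero only if $0<|t_i|<\delta$, and then $i\in B(S)\setminus S$. ∎

### A.2. Proof of Theorem 1

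Let $S\subseteq E_0$. By (4), $Q(\alpha_S)-Q(\alpha^{\rm SVM})\le\delta/8<\eta$. The definition of $\eta$ and $|y_i|\le1$ give

$$|r_i(\alpha_S)-r_i(\alpha^{\rm SVM})|<\delta_0/2\quad\text{for all }i. \tag{A.2}$$

For $i\notin E_0$ it follows that $|r_i(\alpha_S)|>\delta_0/2\ge\delta$. Thus $S\subseteq B(S)\subseteq E_0$.

The sets $\tilde E_k$ therefore increase inside $E_0$, so $\tilde E_k=\tilde E_{k-1}$ for some $k\le|E_0|$. For $S=\tilde E_{k-1}$ the right side of (4) is zero, and so $\tilde\alpha_k=\alpha^{\rm SVM}$. Consequently $\tilde E_k=E_0$, and every later step repeats this one. ∎

### A.3. Proof of Proposition 1

Let $S\subseteq E_0$. Inequality (A.2) used only $\delta<8\eta$, so it holds in both parts.

(a) Consider the segment in $V_S$ from $\alpha^{\rm SVM}$ to $\alpha'=2\alpha_S-\alpha^{\rm SVM}$. The quadratic $M$ of Section A.1 is minimized at its midpoint $\alpha_S$, so $M(\alpha')=M(\alpha^{\rm SVM})$.

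Along the segment, each residual is affine and, by (A.2), moves by less than $\delta_0$. It starts either at zero or at distance at least $\delta_0$ from zero, so it does not take both signs. Hence the nonnegative function $D=Q-M$ is affine on the segment. Since $D(\alpha_S)\le\delta/8$ by (A.1),

$$Q(\alpha')-Q(\alpha^{\rm SVM})=D(\alpha')-D(\alpha^{\rm SVM})=2\big[D(\alpha_S)-D(\alpha^{\rm SVM})\big]\le\delta/4<\eta .$$

Therefore $\|K(\alpha'-\alpha^{\rm SVM})\|_\infty<\delta_0/2$, which improves the bound in (A.2) to $\delta_0/4$. For $i\notin E_0$ we get $|r_i(\alpha_S)|>3\delta_0/4\ge\delta$. Thus $B(S)\subseteq E_0$, and the last paragraph of Section A.2 applies.

(b) By (A.2), $|r_i(\alpha_S)|$ is less than $\delta_0/2$ for $i\in E_0$ and greater than $\delta_0/2$ otherwise. As long as $S\ne E_0$, any index added therefore belongs to $E_0$.

Suppose that $S=E_0$ is reached. The identity

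$$L_\delta(1-t)=t_++\frac{(\delta-|t|)_+^2}{4\delta}$$

shows that $Q_\delta\ge Q+\delta|E_0|/(4n)$ on $V_{E_0}$. Equality holds at $\alpha^{\rm SVM}$, because $\delta\le\delta_0$. Hence $\alpha_{E_0}=\alpha^{\rm SVM}$ and $B(E_0)=E_0$.

The procedure thus stops at some $S\subseteq E_0$ with $B(S)=S$, and (4) gives $\alpha_S=\alpha^{\rm SVM}$. ∎

### A.4. Proof of Proposition 2

We have $Ky=(1,\dots,1,0.998)^\top$, so the residuals at $\alpha=y$ are $0,\dots,0,1.998$. The inequality $r_i(\alpha)_+\ge r_i(\alpha)$ is therefore an equality at $\alpha=y$, and it gives

$$Q(\alpha)\ge1-\frac1{12}y^\top K\alpha+\frac1{24}\alpha^\top K\alpha=Q(y)+\frac1{24}(\alpha-y)^\top K(\alpha-y).$$

Hence $\alpha^{\rm SVM}=y$, $E_0=\{1,\dots,11\}$, and $\delta_0=1.998$. In particular, $4\delta_0/5=1.5984>\delta$. By the Cauchy–Schwarz inequality, $(K_i^\top d)^2\le K_{ii}\,d^\top Kd$ for every vector $d$. Since $K_{ii}=0.1009$,

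$$4\eta\ge\frac{4\times0.999^2}{24\times0.1009}>1.64>\delta .$$

On the open set where all $|r_i(\alpha)|<\delta$,

$$\nabla Q_\delta(\alpha)=\frac1{24\delta}K\big[(K+2\delta I)\alpha-(1+\delta)y\big].$$

Let $\beta=(1+\delta)(K+2\delta I)^{-1}y$. The matrix $K$ has eigenvalue $1.1998$ on $\mathbf 1$ and eigenvalue $0.001$ on its orthogonal complement, which contains $y-\frac56\mathbf 1$. Thus

$$K\beta=2.595\left[\frac{1.1998}{4.3898}\cdot\frac56\,\mathbf 1+\frac{0.001}{3.191}\Big(y-\frac56\mathbf 1\Big)\right].$$

The first eleven entries lie in $(0.591,0.592)$ and the last lies in $(0.589,0.590)$. So $0<r_i(\beta)<1.590<\delta$ for every $i$. It follows that $\nabla Q_\delta(\beta)=0$, that $\tilde\alpha_0=\beta$, and that $\tilde E_0=\{1,\dots,12\}$.

For every $k\ge1$ the constraints then force $K\tilde\alpha_k=y$. This differs from $K\alpha^{\rm SVM}$ in the last entry. ∎
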